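# Tight Worst-Case Size of Gaussian Mixture Models for Proportional Selection and Centered Gaussian Mutation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian mixture model of Song and Li describes an infinite-population evolutionary algorithm with proportional selection and Gaussian mutation on $\mathbb R^d$. Its accuracy guarantee is qualitative, and its size grows exponentially with the number $k$ of generations. This paper determines how many components are needed. Fix the dimension, the mutation law, a continuous compactly supported initial density and bounds $0<g_{\min}<g_{\max}$, and put $L=\log(1/\epsilon)$. For every measurable fitness function between these bounds, each of the generations $1,\dots,k$ is within $L^1$ distance $\epsilon$ of a mixture with $O\big((kL(k+L))^{d/2}\big)$ components. These mixtures come from a closed-form recursion whose own size obeys the same bound with $\log(k/\epsilon)$ in place of $L$. For centered mutation, every $k\ge2$ and every $\epsilon$ below a constant, we prove a matching worst-case lower bound. It holds against all mixtures with nonnegative weights, whatever their means and covariance matrices.

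**Categories and Subject Descriptors:** F.2.1 Numerical Algorithms and Problems; G.1.2 Approximation

**General Terms:** Algorithms; Theory

**Keywords:** Infinite Population Model; Mixture Reduction; Metric Entropy

## 1. INTRODUCTION

In the dynamical systems view of evolutionary algorithms, an infinite population is a probability density, and one generation is a map acting on densities. For proportional selection and Gaussian mutation this map is given by the transition equation of Qi and Palmieri [11]. The equation is short, but its iterates rarely have a closed form. To follow them one needs a finite representation, and the size of that representation decides whether it is useful.

Song and Li [13] proposed representing both the fitness function and the population by finite Gaussian mixtures. Their main result, Theorem 9 of [13], states that for fitness functions in $C^2\cap W^2_\infty$ lying between two positive constants, the $L^1$ error can be kept below any $\epsilon$ up to any fixed generation $k$. The theorem does not bound the size of the model. If the fitness function is given $n$ components and the initial density $m_0$, then generation $k$ has $m_0n^k$. The error estimate also grows exponentially in $k$, and the effect of discarding components is left open.

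In this paper we replace that statement by a quantitative one of the correct order. Write

$$\Gamma(k,L)=\big(kL(k+L)\big)^{d/2},\qquad L=\log(1/\epsilon).$$

We keep the assumptions of [13], except that the fitness function need only be measurable. We show that $O(\Gamma(k,L))$ components suffice for each of the generations $1,\dots,k$. We also give a recursion of size $O(\Gamma(k,\log(k/\epsilon)))$ from which these mixtures are obtained. For centered mutation, $k\ge2$ and small $\epsilon$, we show that some smooth fitness function, depending on $k$ and $\epsilon$, requires $\Omega(\Gamma(k,L))$ components at generation $k$. This holds for every fixed ratio $g_{\max}/g_{\min}>1$, however close to one.

In particular, at a fixed small accuracy the worst-case size is of order $k^d$, although mutation alone spreads a population over a volume of order only $k^{d/2}$. The difficulty in proving this is that the same fitness function acts in every generation. It must both spread the population evenly over a distance proportional to $k$ and leave a complicated pattern on it. We construct such functions by a fixed point argument.

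Section 2 discusses earlier work. Section 3 defines the model, and Section 4 bounds its error. Section 5 proves the lower bound and ends with the main theorem. Section 6 lists what remains open.

## 2. RELATED WORK

The transition equation is a normalized Feynman–Kac recursion [2]. Its relation to finite populations is studied in [2, 14], and we take the equation itself as the object to be approximated. Del Moral and Gerber [3] bound the global error of such recursions by the local errors, uniformly in time. Their hypotheses make the fitness function confine the population, which a function bounded away from zero need not do. Figueiredo et al. [4] propagate mixtures with total variation guarantees, but their dynamics contain no selection.

We do not use the error analysis of [13]. That analysis needs $\|g-\hat g\|_\infty$ to be small for a finite Gaussian mixture $\hat g$. Such a mixture vanishes at infinity, so this norm is at least $g_{\min}$. We compare integral kernels in relative error instead, and treat the tails separately.

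The closest results on mixture size concern a single Gaussian convolution. Upper bounds by moment matching go back to Ghosal and van der Vaart [5] and Zhang [15]. Ma, Wu and Yang [8] proved that, for mixing distributions on $[-R,R]$ and unit-variance components, the optimal size has order $R\sqrt L$ when $\sqrt L\lesssim R\le\epsilon^{-c}$. Our Theorem 1 is a version of this known moment matching estimate. The lower bounds of [8] do not settle our question, since our target must be produced by the dynamics, our approximants may have arbitrary covariances, and we impose no relation between $k$ and $\epsilon$.

Several other ideas are borrowed. Our recursion is a Nyström discretization [9]. Theorem 5 adapts the method of ratio limit theorems for Markov chains, as in Kingman and Orey [7]. Fixed point maps that determine a potential from final data are familiar in parabolic inverse problems [12, 16]. Here we need existence within a prescribed range of fitness values, on a region that grows linearly with time. The sampling step in Theorem 8 is Maurey's argument [10]. Oscillatory perturbations of Gaussian convolutions have been used for statistical lower bounds, for example by Kim and Guntuboyina [6].

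## 3. THE GAUSSIAN MIXTURE MODEL

### 3.1 Notations and Preliminaries

Let $\mathcal N(\mu,\Sigma)$ denote the Gaussian density, and put $\phi_s=\mathcal N(0,sI)$. A *Gaussian mixture* with $m$ components is a function $\sum_{i=1}^m\pi_i\mathcal N(\mu_i,\Sigma_i)$ with $\pi_i\ge0$ and positive definite $\Sigma_i$. Let $M(f,\epsilon)$ be the least number of components of a Gaussian mixture within $L^1$ distance $\epsilon$ of $f$. The weights need not sum to one in this definition, but they do in our approximations of the population.

The initial density $f_0$ is continuous, with support in $(-r,r)^d$. The fitness function is measurable, with $0<g_{\min}\le g\le g_{\max}$. The population densities satisfy

$$f_{l+1}=\frac{gf_l}{\int gf_l}*\mathcal N(\mu_w,\Sigma_w).\tag{1}$$

Scaling $g$ does not change (1). An invertible linear change of variables preserves Gaussian mixtures and $L^1$ distances between densities. We therefore assume that $\Sigma_w=I$ and that $g$ belongs to

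$$\mathcal G=\{g\text{ measurable}:1\le g\le\kappa\},\qquad\kappa=g_{\max}/g_{\min}>1.$$

Positive constants $c,C$ may change from line to line. They depend only on $d,\kappa,f_0$ and the mutation law, and never on $g,k,\epsilon$. Throughout, $0<\epsilon\le1/3$, $L=\log(1/\epsilon)$ and $L'=\log(k/\epsilon)$.

For a function or measure $v$, write $Kv=v*\mathcal N(\mu_w,I)$. Within a product of operators, a function or measure acts by multiplication. Thus $KgKv=K(g\cdot Kv)$.

Equation (1) gives $f_l\le\kappa^lK^lf_0$. By the Gaussian tail bound, there is a number $S=C\sqrt{k(k+L)}\ge1$ such that

$$f_1,\dots,f_k\text{ and }Kf_k\text{ each have mass at most }\epsilon\text{ outside }[-S,S]^d.\tag{2}$$

We use Tchakaloff's theorem in the following form [1]. Given a finite positive measure with compact support in $\mathbb R^d$, there is a positive measure on at most $\binom{q+d}{d}$ points of that support which gives the same integral to every polynomial of degree at most $q$.

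**Theorem 1** (cf. [5, 8, 15])**.** *Let $\lambda$ be a finite positive measure on a closed cube $D$ of side $h\ge1$. There is a positive measure $\lambda'$ of the same mass, with at most $Ch^{2d}$ atoms in the support of $\lambda$, such that for $s\in\{1/2,1\}$ and all $x$,*

$$|(\lambda-\lambda')*\phi_s(x)|\le\lambda(D)\exp\big(-h^2-\operatorname{dist}(x,D)^2/4\big).\tag{3}$$

*In particular, $\|K(\lambda-\lambda')\|_1\le C\lambda(D)h^de^{-h^2}$.*

*Proof.* Put $A=(3+\sqrt d)^2h^2$ and $q=\lceil e^2A\rceil$. Let $\lambda'$ match all moments of $\lambda$ up to degree $2q$.

If $\operatorname{dist}(x,D)\ge3h$, both convolutions lie between $0$ and $\lambda(D)e^{-\operatorname{dist}(x,D)^2/2}$, which gives (3).

Otherwise $z=\|x-y\|^2/(2s)$ lies in $[0,A]$ for all $y\in D$. The Taylor polynomial of $e^{-z}$ of degree $q-1$ has error at most $A^q/q!\le e^{-q}$ there, and it has the same integral under both measures. The left side of (3) is therefore at most $2\lambda(D)e^{-q}\le\lambda(D)e^{-13h^2/4}$, which again gives (3).

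Integrating (3) proves the last claim. □

### 3.2 A Model of Fixed Size

Fix $k$ and $\epsilon$. For a sufficiently large constant $C_0$, set

$$h_0=C_0\sqrt{k+L},\qquad h=C_0\sqrt{L'},\qquad S'=C_0\sqrt{k(k+L')}.$$

#### 3.2.1 Approximation of the Fitness Function and the First Generation

Let $p=gf_0/\int gf_0$, so that $f_1=Kp$. Apply Theorem 1 to $p$ on a cube of side $h_0$ containing its support. Call the result $\hat p$, and set $\hat f_1=K\hat p$. This mixture has at most $C(k+L)^d\le C\Gamma(k,L)$ components. We regard $f_0$ as an input and do not approximate it, since the cost of doing so depends on its regularity.

Next, tile $\mathbb R^d$ by cubes of side $h$, and apply Theorem 1 to $g(x)\,dx$ on each tile. Let $\tilde g$ be the sum of all the resulting measures. Let

$$\hat g=\sum_{j=1}^nc_j\delta_{y_j}$$

be the sum over only those tiles that meet $[-S',S']^d$. Then

$$n\le C(S'/h)^dh^{2d}\le C\Gamma(k,L').$$

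The construction uses only polynomial moments of $gf_0$ and of $g$ on the retained tiles.

#### 3.2.2 Approximation of the Transition Equation

Substituting $\hat g$ for $g$ in (1) gives, for $l\ge1$,

$$\hat f_{l+1}=\sum_{j=1}^n\frac{c_j\hat f_l(y_j)}{\sum_ic_i\hat f_l(y_i)}\,\mathcal N(y_j+\mu_w,I).\tag{4}$$

This is the recursion of [13] in the limit where the covariances of the components of $\hat g$ tend to zero. In that limit all product components belonging to one node $y_j$ coincide, so their number stays equal to $n$.

## 4. APPROXIMATION ERROR ANALYSIS

An absolute error can be multiplied by $\kappa$ in every generation, whereas small relative errors in a positive kernel essentially add. We show that replacing $g$ by $\tilde g$ causes an error of the second kind.

### 4.1 Approximation Errors of $f_1$ and $g$

**Theorem 2.** *Let $\tau=\epsilon/k$. Then $\|f_1-\hat f_1\|_1\le\epsilon\kappa^{-k}$, and the following inequalities hold pointwise between integral kernels:*

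$$(1-\tau)KgK\le K\tilde gK\le(1+\tau)KgK.\tag{5}$$

*Proof.* The first claim follows from Theorem 1 and the choice of $h_0$.

For any positive measure $\lambda$, completing the square shows that the kernel of $K\lambda K$ at $(x,x')$ is

$$\phi_2(x-x'-2\mu_w)\,(\lambda*\phi_{1/2})\Big(\frac{x+x'}2\Big).$$

Summing (3) over the tiles gives $\|(\tilde g-g)*\phi_{1/2}\|_\infty\le C\kappa h^de^{-h^2}\le\tau$. Since $g*\phi_{1/2}\ge1$, this proves (5). □

### 4.2 Propagation Error

**Theorem 3.** *For $1\le l\le k$, we have $\|f_l-\hat f_l\|_1\le12\epsilon$.*

*Proof.* Consider

$$U=(Kg)^{l-1}Kp,\quad V=(Kg)^{l-1}K\hat p,\quad\tilde V=(K\tilde g)^{l-1}K\hat p,\quad\hat V=(K\hat g)^{l-1}K\hat p.$$

The densities $f_l$ and $\hat f_l$ are the normalizations of $U$ and $\hat V$. We have $\|U\|_1\ge1$, and $\|U-V\|_1\le\epsilon$ by Theorem 2.

Every factor $g$ in $V$ stands between two factors $K$, and all factors preserve nonnegativity. Applying (5) to one factor at a time gives $(1-\tau)^kV\le\tilde V\le(1+\tau)^kV$. Hence

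$$\|V-\tilde V\|_1\le2\epsilon\|V\|_1\le4\epsilon\|U\|_1.$$

Let $\check g=\tilde g-\hat g\ge0$ be the contribution of the discarded tiles. Then

$$\tilde V-\hat V=\sum_{j=1}^{l-1}(K\tilde g)^{l-1-j}K\check g\,(K\hat g)^{j-1}K\hat p.$$

By (5), we obtain an upper bound by replacing each factor $\tilde g$ or $\hat g$ with the constant $(1+\tau)\kappa$. The $j$th term therefore has mass at most $2\kappa^k\int K^j\hat p\,d\check g$.

We may assume $S'\ge\max\{h,2(r+k\|\mu_w\|)\}$. If $y$ and $z$ lie in the same discarded tile, then $\|z\|_\infty\le2\|y\|_\infty$, and so

$$K^j\hat p(y)\le e^{-\|y\|_\infty^2/(8k)}\le e^{-\|z\|_\infty^2/(32k)}.$$

The measure attached to a tile has mass at most $\kappa$ times its volume. Consequently, for large $C_0$,

$$\|\tilde V-\hat V\|_1\le2k\kappa^{k+1}\int_{\|z\|_\infty>S'}e^{-\|z\|_\infty^2/(32k)}dz\le Ck^{1+d/2}\kappa^ke^{-S'^2/(64k)}\le\epsilon.$$

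Altogether $\|U-\hat V\|_1\le6\epsilon\|U\|_1$. The normalizations differ by at most $2\|U-\hat V\|_1/\|U\|_1\le12\epsilon$. □

### 4.3 Overall Error

**Theorem 4.** *Let $g\in\mathcal G$, $k\ge1$ and $0<\epsilon\le1/3$. There is a model (4), with at most $C\Gamma(k,L')$ components in each generation, such that $\|f_l-\hat f_l\|_1\le\epsilon$ for $1\le l\le k$. Moreover, each $\hat f_l$ can be reduced to a mixture with at most $C\Gamma(k,L)$ components that is still within $\epsilon$ of $f_l$.*

*Proof.* Start with the model of Section 3.2. By (2) and Theorem 3, $\hat f_l$ has mass at most $13\epsilon$ outside $[-S,S]^d$. A component whose mean lies outside this cube puts at least half its mass outside. Such components thus have total weight at most $26\epsilon$, and moving their means to the origin costs at most $52\epsilon$.

Cover the cube by tiles of side $C\sqrt L$, and apply Theorem 1 to the distribution of the means on each tile. This costs at most $\epsilon$ and leaves at most $C(S\sqrt L)^d\le C\Gamma(k,L)$ components. The total error is at most $65\epsilon$. Running the whole construction with $\epsilon/65$ proves both claims. □

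## 5. LOWER BOUND ON THE NUMBER OF COMPONENTS

In Sections 5.1–5.3 we assume $\mu_w=0$. We first show that the population can be prescribed on a cube of side proportional to the generation number. We then compare the number of distinguishable populations with the number of distinguishable mixtures.

### 5.1 Growth of the Unnormalized Population

Put $T=gK$, $u_0=gf_0$ and $u_t=T^tu_0$. Then

$$f_{t+1}=Ku_t/\|u_t\|_1,\qquad K^tf_0\le u_t\le\kappa^{t+1}K^tf_0.\tag{6}$$

Let $H=L^2(dx/g)$. Since $\langle v,Tv'\rangle_H=\int vKv'$, the operator $T$ is self-adjoint and positive semidefinite on $H$. Its norm $\Lambda$ lies in $[1,\kappa]$. We also have

$$\|v\|_2^2\le\kappa\|v\|_H^2,\qquad\|Tv\|_\infty\le\kappa^{3/2}\|v\|_H,\qquad\|u_0\|_H\le C.\tag{7}$$

The next theorem says that $u_t$ nearly satisfies the eigenvalue equation wherever it is not exponentially smaller than $\Lambda^t$. No spectral gap is needed.

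**Theorem 5.** *For $g\in\mathcal G$, $t\ge2$ and $0<\eta\le1$, we have $u_t\le C\Lambda^t$ and*

$$|Tu_t-\Lambda u_t|\le\eta Tu_t+C\Lambda^te^{-c\eta^2t}\tag{8}$$

*everywhere. The constants do not depend on $\eta$ or $t$.*

*Proof.* Let $\delta=2^{-d}$. Since $\phi_2\ge\delta\phi_1$ and $g\ge1$, every $v\ge0$ satisfies $T^2v\ge gK^2v\ge\delta Tv$. Thus $T(T-\delta)$ preserves nonnegativity. Also $\|T-\delta\|\le\Lambda-\delta$ on $H$, because the spectrum of $T$ lies in $[0,\Lambda]$ and $\delta\le\Lambda/2$.

Let $a=\lfloor t/2\rfloor$. For $0\le j\le a$, define

$$\alpha_j=\Lambda^{-(t-a)}(\Lambda-\delta)^{-j}\,T^{t-a}(T-\delta)^ju_0.$$

We have $\alpha_j\ge0$ because $j\le t-a$, and $\alpha_j\le C$ by (7).

Put $\beta=\delta/\Lambda\ge\delta/\kappa$. Let $J$ be binomial with parameters $a$ and $1-\beta$, and let $X=(a-J)/(a\beta)$. Expanding $T^a$ and $T^{a-1}$ in powers of $T-\delta$ gives

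$$\Lambda^{-t}u_t=E[\alpha_J],\qquad\Lambda^{-(t-1)}u_{t-1}=E[X\alpha_J].$$

The first identity gives $u_t\le C\Lambda^t$. Moreover $0\le X\le1/\beta$, and Hoeffding's inequality gives $\Pr(|X-1|>\eta)\le2e^{-2\eta^2\beta^2a}$. Hence

$$|u_t-\Lambda u_{t-1}|\le\eta u_t+C\Lambda^te^{-c\eta^2t}.$$

Applying $T$ proves (8). □

**Theorem 6.** *There is a constant $C_1$ with the following property. Let $R\ge C_1$ be an integer, let $2R\le t\le R^2$, and let $g\in\mathcal G$ equal $1$ outside $Q=[-R,R]^d$. Then $u_t\ge\Lambda^te^{-C_1R}$ on $Q$.*

*Proof.* For an axis-parallel cube $D$ of side $R$, let $\Lambda_D$ be the norm on $H$ of the positive semidefinite operator $T_D=1_DT1_D$. Tile $\mathbb R^d$ by such cubes with a uniformly random shift. Two points $x,y$ are separated with probability at most $\sum_i|x_i-y_i|/R$. For $v\ge0$ with $\|v\|_H=1$, averaging over the shift and using Young's inequality gives

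$$\int vKv\le\sup_D\Lambda_D+\frac dR\|v\|_2^2.$$

Thus $\Lambda\le\sup_D\Lambda_D+d\kappa/R$.

If $D$ misses $Q$, then $g=1$ on $D$, and translating test functions shows that $\Lambda_D\le\Lambda_{[0,R]^d}$. We can therefore choose $D\subset[-2R,2R]^d$ and a unit vector $v\ge0$ supported in $D$ with

$$\langle v,T_Dv\rangle_H\ge\Lambda(1-2d\kappa/R).$$

Let $a=t-2R$. By (7), $0\le T_Dv\le\kappa^{3/2}1_D$. Jensen's inequality for the spectral measure of $v$ now gives

$$\kappa^3\int_DT^a1_D\ge\langle v,T_D^{a+2}v\rangle_H\ge\big(\Lambda(1-2d\kappa/R)\big)^{a+2}\ge\Lambda^te^{-CR}.\tag{9}$$

The last step uses $\Lambda\le\kappa$, $t\le R^2$ and $R\ge4d\kappa$.

On $[-3R,3R]^d$ we have $\phi_R\ge e^{-CR}$. For $R\ge r$ it follows that $u_R\ge e^{-CR}1_D$. It also follows that $T^Rv'\ge e^{-CR}\int_Dv'$ on $Q$ for every $v'\ge0$. Inserting these two bounds and (9) into $u_t=T^RT^au_R$ proves the theorem. □

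### 5.2 Prescribing the Population

**Theorem 7.** *There are constants $\eta,\rho\in(0,1)$ and $t_0$ such that the following holds. For every $t\ge t_0$ and every continuous $\nu:\mathbb R^d\to[1,1+\eta]$, some continuous $g\in\mathcal G$ satisfies*

$$u_t\le\kappa^{t/2}\nu\ \text{ on }\mathbb R^d,\qquad u_t=\kappa^{t/2}\nu\ \text{ on }[-\rho t,\rho t]^d.$$

*Proof.* Choose $\eta\in(0,1)$ so that $b=1+\eta$ satisfies $b^8<\kappa$. Put $Z=\kappa^{t/2}$, $R=\lceil2\rho t\rceil$ and $Q=[-R,R]^d$.

Take $\rho$ small and then $t_0$ large, so that three conditions hold. First, $R$ and $t$ meet the requirements of Theorem 6. Second, $e^{C_1R}\le b^{t-1}$. Third, when (8) is used with $\eta/3$, its additive term is at most $(\eta/6)\Lambda^te^{-C_1R}$.

At every point where $u_t\ge\frac12\Lambda^te^{-C_1R}$, we then have $|Tu_t-\Lambda u_t|\le\frac\eta3(Tu_t+\Lambda u_t)$, and therefore

$$b^{-1}\le\frac{gKu_t}{\Lambda u_t}\le b.\tag{10}$$

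*A cutoff.* Let $\chi(x)=\prod_i\chi_1(x_i)$, where $\chi_1(s)=\min\{1,\max\{0,2-2|s|/R\}\}$. For a standard normal variable $Y$,

$$E\chi_1(s+Y)\ge(1-4/R)\chi_1(s).$$

If $\chi_1(s)\ge1/2$, this follows from the Lipschitz constant $2/R$. Otherwise $\chi_1$ is convex on $[s-R/4,s+R/4]$, and it follows from the symmetry of $Y$ and $\Pr(|Y|>R/4)\le4/R$. Hence $K\chi\ge\chi/b$ for large $t$.

*A fixed point.* Consider the continuous functions in $\mathcal G$ that equal $1$ outside the interior of $Q$. They form a closed convex set in the uniform norm. The map

$$g\longmapsto\min\Big\{\kappa,\max\Big\{1,\frac{Z\nu\chi}{Ku_{t-1}}\Big\}\Big\},$$

in which $u_{t-1}$ is computed from $g$, sends this set into itself. The denominator depends continuously on $g$. On $Q$ it is at least $\min_QK^tf_0>0$, and its Lipschitz constant is at most $\kappa^t\|\nabla\phi_1\|_\infty$. The map is thus continuous, and its image is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem provides a fixed point $g$.

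Since $u_t=gKu_{t-1}$, this fixed point satisfies

$$u_t(x)>Z\nu(x)\chi(x)\Rightarrow g(x)=1,\qquad u_t(x)<Z\nu(x)\chi(x)\Rightarrow g(x)=\kappa.\tag{11}$$

*The upper bound.* The function $u_t/\nu$ is continuous and vanishes at infinity. Let $x$ be a maximum point. Then $u_t(x)\ge\|u_t\|_\infty/b$, so (10) applies at $x$ by Theorem 6.

Suppose that $u_t(x)>Z\nu(x)$. Then $g(x)=1$ by (11). Since $Ku_t(x)\le bu_t(x)$, (10) gives $\Lambda\le b^2$. Theorem 5 then yields $u_t(x)\le Cb^{2t}<Z$ for large $t$, a contradiction.

Hence $u_t\le Z\nu$ everywhere. By Theorem 6, $\Lambda^te^{-C_1R}\le bZ$, and so

$$\Lambda\le b\sqrt\kappa.\tag{12}$$

*The lower bound.* The function $u_t/(\nu\chi)$ tends to infinity at the boundary of $Q$. It therefore attains its minimum $a$ at an interior point $x$, where (10) applies.

Suppose that $a<Z$. Then $g(x)=\kappa$ by (11), and

$$Ku_t(x)\ge aK\chi(x)\ge a\chi(x)/b\ge u_t(x)/b^2.$$

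Now (10) gives $\Lambda\ge\kappa/b^3$, which contradicts (12) because $b^8<\kappa$.

Thus $Z\nu\chi\le u_t\le Z\nu$. Since $\chi=1$ on $[-\rho t,\rho t]^d$, the theorem follows. □

### 5.3 Counting Mixtures and Populations

Discretizing the parameters of a mixture directly would cost a factor $\log k$ in the final bound. The next theorem avoids this by first removing very elongated components.

**Theorem 8.** *Let $S\ge1$ and let $m\ge S^d$ be an integer. Consider the functions $Kq$, where $q$ is a Gaussian mixture with at most $m$ components and total weight at most $2$. They can be covered by at most $\epsilon^{-Cm}$ balls of radius $C\epsilon$ in $L^1([-S,S]^d)$, where $C$ depends only on $d$.*

*Proof.* Every covariance in $Kq$ satisfies $\Sigma\succeq I$. Call a component *long* if $\Sigma$ has an eigenvalue above $\epsilon^{-4}$. For such a component, form $\Sigma'$ by lowering all those eigenvalues to $\epsilon^{-4}$. Then $\mathcal N(\mu,\Sigma)$ is an average of translates of $\mathcal N(0,\Sigma')$, and

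$$\|\mathcal N(0,\Sigma')\|_2^2=(4\pi)^{-d/2}(\det\Sigma')^{-1/2}\le\epsilon^2.$$

The sum of the long components therefore has the form $a\,E\Phi$, where $a\le2$ and $\Phi$ is a random Gaussian density with $\|\Phi\|_2\le\epsilon$. The average of $m$ independent copies of $\Phi$ has mean squared $L^2$ error at most $\epsilon^2/m$. By the Cauchy–Schwarz inequality, some realization replaces the long components with an error of at most $2\epsilon(2S)^{d/2}/\sqrt m\le C\epsilon$ in $L^1([-S,S]^d)$.

We now have at most $2m$ components, all with $I\preceq\Sigma\preceq\epsilon^{-4}I$. Delete those with $\|\mu\|_\infty>S+\epsilon^{-3}$. By Chebyshev's inequality this costs at most $2\epsilon^2$ on the cube.

Differentiation shows that $(\mu,\Sigma)\mapsto\mathcal N(\mu,\Sigma)$ is $C$-Lipschitz into $L^1$ on $\{\Sigma\succeq I\}$. Move the remaining parameters to an $\epsilon$-net of their range. Its size can be taken to be $n_0\le S^d\epsilon^{-C}\le m\epsilon^{-C}$. Finally, round the weights down to multiples of $\epsilon/m$. These two steps cost $C\epsilon$.

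The order of the components is irrelevant, so the number of possible results is at most

$$\binom{n_0+2m}{2m}\binom{\lfloor2m/\epsilon\rfloor+2m}{2m}\le\epsilon^{-Cm}.\qquad\square$$

**Theorem 9.** *There is a constant $\epsilon_0>0$ such that the following holds for $k\ge2$ and $\epsilon\le\epsilon_0$. For some integer $N\ge c\Gamma(k,L)$, there are $g_\xi\in\mathcal G$ and $s_\xi\in(0,1]$, indexed by $\xi\in[0,1]^N$, such that*

$$\|P_\xi-P_{\xi'}\|_1\ge\sqrt\epsilon\,\frac{\|\xi-\xi'\|^2}N-\epsilon.\tag{13}$$

*Here $P_\xi=s_\xi Kf_k^\xi$, and $f_k^\xi$ is generation $k$ under $g_\xi$.*

*Proof.* Put $t=k-1$ and $\omega=\theta\sqrt L$, where $0<\theta\le1$. In this proof $\epsilon_0$ may depend on $\theta$, but the other constants do not. In particular, $\omega$ may be assumed large. We prove (13) with $e^{-C\omega^2}$ in place of $\sqrt\epsilon$, and with $N\ge c\theta^{2d}\Gamma(k,L)$. Fixing $\theta$ with $C\theta^2\le1/2$ then gives the theorem.

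Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$ with $|\partial_1\psi|\le1$. Given $N$ disjoint cells $x_i+(0,1/\omega)^d$, define

$$w_\xi(x)=\sum_{i=1}^N\xi_i\,(\partial_1\psi)(\omega(x-x_i)),\qquad w=w_\xi-w_{\xi'}.$$

Then $|w_\xi|\le1$, $|w|\le1$ and

$$\|w\|_2^2=c\,\omega^{-d}\|\xi-\xi'\|^2.\tag{14}$$

Furthermore, $\|\nabla w\|_2\le C\omega\|w\|_2$, and $w=\partial_1W$ with $\|W\|_2\le C\|w\|_2/\omega$. By Plancherel's theorem, these two bounds control the high and the low frequencies of $w$. Hence there are constants $c_2,C_2$ such that the projection $\Pi$ onto frequencies $c_2\omega\le\|\zeta\|\le C_2\omega$ satisfies

$$\|\Pi w\|_2\ge\tfrac12\|w\|_2.\tag{15}$$

Recall that $K$ has Fourier multiplier $e^{-\|\zeta\|^2/2}$.

*Case 1: $L\le k$.* For small $\epsilon_0$ we have $t\ge t_0$. Place $N=\lfloor\rho t\omega\rfloor^d$ cells in $[-\rho t/2,\rho t/2]^d$. This number is at least $c\theta^d\Gamma(k,L)$.

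Let $g_\xi$ be given by Theorem 7 for $\nu=1+\eta(1+w_\xi)/2$, and put $v_\xi=\kappa^{-t/2}u_t$. Then $0\le v_\xi\le2$. By (6), $v_\xi$ has mass at most $1$ outside a cube of side $Ct$. Thus $\|v_\xi\|_1\le At^d$ for a constant $A$, and $P_\xi=K^2v_\xi/(At^d)$ has the required form.

We have $v_\xi-v_{\xi'}=\eta w/2+\Delta$, where $|\Delta|\le2$ and $\Delta=0$ on $[-\rho t,\rho t]^d$. Hence $|K^2\Delta|\le Ce^{-ct^2}$ on the support of $w$. Testing against $w$ gives

$$At^d\|P_\xi-P_{\xi'}\|_1\ge\int w\,K^2(v_\xi-v_{\xi'})\ge\frac\eta2\|Kw\|_2^2-Ct^de^{-ct^2}.$$

By (14), (15) and $\omega^{-d}\ge ct^d/N$,

$$\|Kw\|_2^2\ge e^{-C\omega^2}t^d\|\xi-\xi'\|^2/N.$$

Since $t\ge L-1$, we also have $Ce^{-ct^2}\le\epsilon$ for small $\epsilon_0$. This settles Case 1.

*Case 2: $L>k$.* Now any fixed power of $t$, multiplied by $e^{-c\omega^2}$, tends to zero with $\epsilon$, uniformly in $t$. Place $N=\lfloor\sqrt t\,\omega^2\rfloor^d\ge c\theta^{2d}\Gamma(k,L)$ cells in $D=[r,r+\sqrt t\,\omega]^d$. On $D$, the function $F=K^tf_0$ satisfies

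$$F\ge(2\pi t)^{-d/2}e^{-d(2r+\sqrt t\omega)^2/(2t)}\ge e^{-C_3\omega^2}.$$

Put $\gamma=e^{-\omega^2}$, $\sigma=\gamma e^{-C_3\omega^2}$ and $g=1+\sigma w_\xi/F$. Then $|g-1|\le\gamma$, so $g_\xi=\sqrt\kappa\,g$ lies in $\mathcal G$ for small $\epsilon_0$. Both functions produce the same populations, and we compute $u_j$ using $g$. For $1\le j\le t$,

$$(1-\gamma)^jK^jf_0\le Ku_{j-1}\le(1+\gamma)^jK^jf_0.\tag{16}$$

We may assume $(1+\gamma)^{t+1}\le2$. Then $\|u_t\|_1\le2$, and $P_\xi=K^2u_t/2$ has the required form.

Use primes for the objects belonging to $\xi'$, and put $z_j=u_j-u_j'$. We have $z_0=0$ because $D$ misses the support of $f_0$. For $j\ge1$,

$$z_j=\sigma w\,\frac{Ku_{j-1}}F+g'Kz_{j-1}.$$

Since $\phi_j\le t^{d/2}\phi_t$ for $1\le j\le t$, (16) gives $Ku_{j-1}\le2t^{d/2}F$. It follows that $\|z_{t-1}\|_2\le4t^{1+d/2}\sigma\|w\|_2$. Using (16) with $j=t$, we obtain

$$z_t=\sigma w+Kz_{t-1}+\Delta,\qquad\|\Delta\|_2\le6t^{1+d/2}\gamma\sigma\|w\|_2.$$

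Also $\|\Pi Kz_{t-1}\|_2\le e^{-c_2^2\omega^2/2}\|z_{t-1}\|_2$. For small $\epsilon_0$, (15) therefore gives $\|\Pi z_t\|_2\ge\sigma\|w\|_2/4$, and so

$$\|K^2z_t\|_2\ge e^{-C_2^2\omega^2}\sigma\|w\|_2/4.$$

Finally, $\|K^2z_t\|_\infty\le\|z_t\|_1\le4$. With (14) this yields

$$\|P_\xi-P_{\xi'}\|_1\ge\tfrac18\|K^2z_t\|_2^2\ge e^{-C\omega^2}\|\xi-\xi'\|^2,$$

which is stronger than required. □

### 5.4 The Optimal Size

We can now combine the two directions.

**Theorem 10.** *Fix $d$, a continuous compactly supported density $f_0$, a nondegenerate Gaussian mutation law, and bounds $0<g_{\min}<g_{\max}$. There are $c,C,\epsilon_0>0$ such that, with $L=\log(1/\epsilon)$, the following hold.*

*(a) For every measurable $g$ between these bounds, every $k\ge1$ and every $0<\epsilon\le1/3$,*

$$\max_{1\le l\le k}M(f_l,\epsilon)\le C\big(kL(k+L)\big)^{d/2}.$$

*The recursion (4) attains error $\epsilon$ in all these generations with at most $C\Gamma(k,\log(k/\epsilon))$ components.*

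*(b) If $\mu_w=0$, then for every $k\ge2$ and $0<\epsilon\le\epsilon_0$ there is a smooth $g$ between these bounds, constant outside a compact set, such that*

$$M(f_k,\epsilon)\ge c\big(kL(k+L)\big)^{d/2}.$$

*Proof.* Part (a) is Theorem 4.

For (b), let $m^*=\max_{g\in\mathcal G}M(f_k,\epsilon)$, which is finite by (a). Take $S$ from (2), and put $m=\max\{m^*,\lceil S^d\rceil\}$. For each $\xi$ in Theorem 9, choose a mixture $q_\xi$ with at most $m$ components within $\epsilon$ of $f_k^\xi$. Its total weight is at most $2$. Assign $\xi$ to a ball from Theorem 8 that contains $K(s_\xi q_\xi)$.

Suppose that $\xi$ and $\xi'$ are assigned to the same ball. Using (2) outside the cube, we get $\|P_\xi-P_{\xi'}\|_1\le C\epsilon$. By (13), $\|\xi-\xi'\|\le C\epsilon^{1/4}\sqrt N$.

A Euclidean ball of this radius in $\mathbb R^N$ has volume at most $(C\epsilon^{1/4})^N$, which is at most $\epsilon^{N/8}$ for small $\epsilon_0$. At most $\epsilon^{-Cm}$ such balls cover $[0,1]^N$. Therefore

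$$m\ge cN\ge c\Gamma(k,L)\ge cS^dL^{d/2}.$$

For small $\epsilon_0$ the last quantity exceeds $\lceil S^d\rceil$. Hence $m^*=m\ge c\Gamma(k,L)$.

To obtain a smooth example, apply this conclusion with $2\epsilon$. Approximate the resulting $g$ almost everywhere by smooth members of $\mathcal G$ that equal $1$ outside compact sets. By dominated convergence in (1), their $k$th populations converge to $f_k$ in $L^1$. Any such population within $\epsilon$ of $f_k$ needs at least $M(f_k,2\epsilon)\ge c\Gamma(k,L)$ components at accuracy $\epsilon$. □

The functions in (b) belong to the class $C^2\cap W^2_\infty$ considered in [13]. If $\epsilon\le1/k$, then $\log(k/\epsilon)\le2L$. Under the hypotheses of (b), the recursion (4) then has optimal worst-case order even without the final reduction.

## 6. CONCLUSION

For proportional selection with fitness between two positive constants and centered Gaussian mutation, the worst-case size of an $\epsilon$-accurate Gaussian mixture for generation $k\ge2$ has order $(kL(k+L))^{d/2}$ for all small $\epsilon$. The upper bound needs no smoothness and also holds for biased mutation. The lower bound shows that no method of mixture reduction with nonnegative weights can improve this order, even if it adapts the covariance matrices.

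Some questions are not answered here. When $\log(1/\epsilon)$ is much smaller than $\log k$, our bound for the recursion exceeds the optimal output size by a factor of up to $(\log k)^{d/2}$, and we do not know whether this can be avoided. The lower bound does not cover biased mutation or signed weights. We have also not tracked the dependence of the constants on the dimension and the fitness ratio, or the cost of computing the moments that define the model.

## 7. REFERENCES

[1] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proceedings of the American Mathematical Society*, 134:3035–3040, 2006.

[2] P. Del Moral. *Feynman–Kac Formulae*. Springer, New York, 2004.

[3] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[4] E. Figueiredo, A. Patane, M. Lahijanian, and L. Laurenti. Uncertainty propagation in stochastic systems via mixture models with error quantification. arXiv:2403.15626, 2024.

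[5] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29:1233–1263, 2001.

[6] A. K. H. Kim and A. Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. arXiv:2012.00444, 2020.

[7] J. F. C. Kingman and S. Orey. Ratio limit theorems for Markov chains. *Proceedings of the American Mathematical Society*, 15:907–910, 1964.

[8] Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[9] E. J. Nyström. Über die praktische Auflösung von Integralgleichungen mit Anwendungen auf Randwertaufgaben. *Acta Mathematica*, 54:185–204, 1930.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[11] X. Qi and F. Palmieri. Theoretical analysis of evolutionary algorithms with an infinite population size in continuous space. Part I. *IEEE Transactions on Neural Networks*, 5:102–119, 1994.

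[12] W. Rundell. The determination of a parabolic equation from initial and final data. *Proceedings of the American Mathematical Society*, 99:637–642, 1987.

[13] B. Song and V. O. K. Li. Gaussian mixture model of evolutionary algorithms. In *Proceedings of GECCO '14*, pages 1423–1430, 2014.

[14] B. Song and V. O. K. Li. A revisit of infinite population models for evolutionary algorithms on continuous optimization problems. *Evolutionary Computation*, 28:55–85, 2020.

[15] C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19:1297–1318, 2009.

[16] Z. Zhang, Z. Zhang, and Z. Zhou. Identification of potential in diffusion equations from terminal observation: analysis and discrete approximation. arXiv:2201.01563, 2022.
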